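# A Sard-type theorem for Lagrange multipliers under an arbitrary preference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplier rules for programs ordered by a general preference either involve all nearby level sets, or assume a qualification condition in order to use only one. We show that such a condition is needed only on a small set of values. To every preference on a separable Banach space we attach a countable union of antichains $E$. Suppose that a program with strongly compactly Lipschitzian data and calm constraints has an optimal value outside $E$. Then it has a nonzero Karush-Kuhn-Tucker multiplier in the normal cone to any closed set that passes through this value, is compactly epi-Lipschitzian there, and consists of points at least as good. For a utility function, continuous or not, only countably many levels are excluded, and any countable set of levels can be among them. It follows that, in a separable commodity space, the second welfare theorem needs no desirability condition outside countably many utility profiles, provided that the sets involved are closed and one of them is compactly epi-Lipschitzian.

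**Key words.** Preference, Lagrange multipliers, Sard theorem, approximate subdifferential, calmness, second welfare theorem.

## 1 Introduction

The subject of this paper is the location of the Lagrange multipliers of the program

$$(P)\qquad \min f(x)\quad\text{subject to}\quad x\in C,\quad g(x)\in D.$$

Here $f:X\to Z$ and $g:X\to Y$ act between Banach spaces, $C$ and $D$ are closed, and the minimum refers to a preference $\prec$ on $Z$. Write $\mathcal L(z)=\{w:w\prec z\}$. At a solution $\bar x$ with value $\bar z=f(\bar x)$, one looks for $z^*\neq0$ and $y^*$ such that

$$0\in\partial(z^*\circ f)(\bar x)+\partial(y^*\circ g)(\bar x)+N(C,\bar x),\qquad y^*\in N(D,g(\bar x)).\tag{1}$$

The functional $z^*$ should express the marginal rates of substitution at $\bar z$. In other words, one wants

$$z^*\in N(\operatorname{cl}\mathcal L(\bar z),\bar z).\tag{2}$$

Debreu's theorem [9] describes the preferences that have a continuous utility function. Zhu [23] went beyond this class, in the setting of optimal control. He obtained a condition of the form (2) from local nonsatiation, a strengthened transitivity, and upper semicontinuity of the normal cones with respect to the level set.

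Bellaassali and Jourani [2], [3] observed that the last assumption already fails for the utility $u(s,t)=|s|-|t|$. They replaced the cone in (2) by the larger cone

$$\tilde N(\operatorname{cl}\mathcal L(\bar z),\bar z)=\limsup_{z,z'\to\bar z}N(\operatorname{cl}\mathcal L(z),z').$$

In infinite dimensions they also required the normals to all nearby level sets to lie in one locally compact cone. The extended extremal principle of Mordukhovich, Treiman and Zhu [19] leads to the same kind of enlarged cone. Cuong, Kruger and Thao [6] allow arbitrary families of closed sets, and their conclusions involve normals to members of the family; see also [7]. Bao and Mordukhovich [1] return to a single level set by assuming *asymptotic closedness*: near $\bar z$, arbitrarily small translates of $\operatorname{cl}\mathcal L(\bar z)$ lie in $\mathcal L(\bar z)$. Conditions of this type also underlie the nonconvex second welfare theorems in [5], [14] and [18, Chapter 8].

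Some assumption seems unavoidable, because (2) itself can be false. For the utility above, the origin is optimal on the axis $t=0$ and every multiplier is vertical. The cone in (2), however, is the union of the two diagonals.

We prove that this failure is always exceptional. For separable $Z$ the results are as follows.

- Every preference has an exceptional set $E$, which is a countable union of antichains and does not depend on the program. Let $f$ and $g$ be strongly compactly Lipschitzian, let the constraints be calm, and let $\bar z\notin E$. Then (1) holds with $0\ne z^*\in N(S,\bar z)$ for every closed set $S\ni\bar z$ that consists of points at least as good as $\bar z$ and is compactly epi-Lipschitzian at $\bar z$ (Theorem 3.1). The last requirement is void in finite dimensions.
- In particular, under the first two regularity axioms of [3], rule (2) holds off $E$. Compactness is required of the single set $\operatorname{cl}\mathcal L(\bar z)$.
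- For an arbitrary utility function, not even assumed measurable, only countably many levels are exceptional (Corollary 3.1).
- With arbitrary utilities and closed technologies, Pareto optima are supported by marginal prices except at countably many utility profiles. The prices are normal to given closed subsets of the weakly preferred sets, and one of the sets involved must be compactly epi-Lipschitzian (Theorem 5.2).

As with Sard's theorem, we do not decide whether a given value is exceptional. At exceptional values one still needs a result such as that of [3].

The main step is to show that, off $E$, each closed set of weakly better points can be imitated, together with its normals, by closed sets of strictly better points. This rests on a counting argument of the kind used by Sierpiński [20] for extreme values, by Young [22] for one-sided cluster sets, and by Moore [17] for triods. The passage from such sets to multipliers follows the variational scheme of [3], [19] and [23]. Sard-type results for the values of local minima and local Pareto minima appear in [8]; they do not concern multipliers.

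Section 2 collects the tools. Sections 3 and 4 give the Karush-Kuhn-Tucker and Fritz-John rules. Section 5 treats Pareto optima. Section 6 examines the size of $E$ and shows that the hypotheses are needed.

## 2 Approximate subdifferentials and preliminaries

The closed unit ball of $X$ is $B_X$, the open ball with centre $x$ and radius $r$ is $B(x,r)$, and $d(\cdot,S)$ is the distance to $S$. Products carry the sum norm.

We only need to differentiate locally Lipschitz functions. For such a function $\varphi$ and a finite dimensional subspace $F\subset X$, put

$$\partial_F^-\varphi(x)=\Big\{x^*\in X^*:\ \langle x^*,h\rangle\le\liminf_{t\downarrow0}\frac{\varphi(x+th)-\varphi(x)}{t}\ \ \forall h\in F\Big\}.$$

Ioffe's approximate subdifferential is

$$\partial\varphi(\bar x)=\bigcap_F\limsup_{x\to\bar x}\partial^-_F\varphi(x),$$

where the upper limit consists of weak-star limits of nets. We use the following properties [11], [12].

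**(S1)** If $\varphi$ is $\ell$-Lipschitz near $x$, then $\partial\varphi(x)$ is a weak-star compact subset of $\ell B_{X^*}$. The graph of $\partial\varphi$ is closed for the product of the norm and weak-star topologies.

**(S2)** At a local minimizer, $0\in\partial\varphi(x)$. Moreover $\partial(\lambda\varphi)=\lambda\partial\varphi$ for $\lambda>0$, and $\partial(\varphi_1+\varphi_2)\subset\partial\varphi_1+\partial\varphi_2$. A function of $(x,z)$ that depends only on $x$ has subdifferential $\partial\varphi(x)\times\{0\}$. For convex functions, $\partial$ is the subdifferential of convex analysis.

The normal cone to a closed set $S$ at $z\in S$ is $N(S,z)=\bigcup_{\lambda>0}\lambda\,\partial d(z,S)$. In finite dimensions it is the limiting normal cone. We also use the outer subdifferential (compare [13])

$$\partial^>d(z,S)=\bigcap_{r>0}\operatorname{cl}^*\bigcup_{w\in B(z,r)\setminus S}\partial d(w,S).$$

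It is weak-star compact and, by (S1), contained in $\partial d(z,S)$.

**Definition 2.1** ([21]). *A mapping $g:X\to Y$ is strongly compactly Lipschitzian (s.c.L.) at $\bar x$ if, for some $\alpha>0$,*

$$t^{-1}[g(x+th)-g(x)]\in R(h)+\|h\|\,r(x,th)B_Y$$

*whenever $x\in\bar x+\alpha B_X$, $h\in\alpha B_X$ and $0<t<\alpha$. Here $R$ is upper semicontinuous with norm compact values, $R(0)=\{0\}$, and $r(x,h)\to0$ as $(x,h)\to(\bar x,0)$.*

Such mappings are Lipschitz near $\bar x$. They include continuous affine mappings and locally Lipschitz mappings with values in $\mathbb R^n$.

**Theorem 2.1** ([15]). *If $g$ is s.c.L. at $\bar x$ and $\varphi$ is Lipschitz near $g(\bar x)$, then*

$$\partial(\varphi\circ g)(\bar x)\subset\bigcup_{y^*\in\partial\varphi(g(\bar x))}\partial(y^*\circ g)(\bar x).$$

Following Borwein and Strojwas [4], a set $S$ is *compactly epi-Lipschitzian* (CEL) at $\bar z\in S$ if there are $\gamma>0$ and a norm compact set $H$ with

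$$S\cap(\bar z+\gamma B_Z)+t\gamma B_Z\subset S-tH\qquad(0<t<\gamma).$$

Every subset of $\mathbb R^n$ is CEL, and finite products of CEL sets are CEL. The next estimate goes back to Jourani and Thibault [16].

**Lemma 2.1.** *If a closed set $S$ is CEL at $\bar z$, then $0\notin\partial^>d(\bar z,S)$.*

**Proof.** Let $h_1,\dots,h_m$ be a $\gamma/2$-net of $H$, and let $F$ be its span. Take $z\in B(\bar z,\gamma/3)\setminus S$ and a small $t>0$. Choose $s\in S$ with $\|z-s\|<d(z,S)+t^2$, and put $e=(z-s)/\|z-s\|$.

Since $\|s-\bar z\|<\gamma$, there is $h\in H$ with $s+t\gamma e+th\in S$. Hence

$$d(z+th,S)\le\|z-s\|-t\gamma\le d(z,S)-t\gamma+t^2.$$

Consequently $d(z+th_i,S)\le d(z,S)-t\gamma/2+t^2$ for some $i$, and one index serves along a sequence $t\downarrow0$. Thus $\partial_F^-d(z,S)$ lies in the weak-star closed set

$$\Theta=\{z^*:\min_i\langle z^*,h_i\rangle\le-\gamma/2\}.$$

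As $B(\bar z,\gamma/3)\setminus S$ is open, $\partial d(z,S)\subset\Theta$ at each of its points. So $\partial^>d(\bar z,S)\subset\Theta$, and $0\notin\Theta$. $\diamondsuit$

The following lemma performs the passage to the limit. It uses the s.c.L. property at the limit point only.

**Lemma 2.2.** *Let $f:X\to Z$ be s.c.L. at $\bar x\in\Gamma$. Let $\rho$ be a function which, near $\bar x$, is Lipschitz, vanishes on $\Gamma$ and majorizes $d(\cdot,\Gamma)$. Let $S_k\subset Z$ be nonempty closed sets, and let $\varepsilon_k\downarrow0$. Suppose that $x_k\to\bar x$ and that $x_k\in\Gamma$ is a local minimizer on $\Gamma$ of*

$$d(f(\cdot),S_k)+\varepsilon_k\|\cdot-x_k\|.$$

*Then there are $\kappa>0$, elements $z_k^*\in\partial d(f(x_k),S_k)$ for large $k$, and a weak-star cluster point $z^*$ of $(z_k^*)$ such that*

$$0\in\partial(z^*\circ f)(\bar x)+\kappa\,\partial\rho(\bar x).$$

**Proof.** Let $\ell$ be a Lipschitz constant of $f$ near $\bar x$. Put $\kappa=\ell+1$ and $h(x,z)=\|f(x)-z\|$. For large $k$, exact penalization shows that $x_k$ is an unconstrained local minimizer of

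$$d(f(\cdot),S_k)+\varepsilon_k\|\cdot-x_k\|+\kappa\rho.$$

Since $d(z,S_k)+h(x,z)\ge d(f(x),S_k)$, the point $(x_k,f(x_k))$ is a local minimizer of

$$d(z,S_k)+h(x,z)+\kappa\rho(x)+\varepsilon_k\|x-x_k\|.$$

By (S2) there are $z_k^*\in\partial d(f(x_k),S_k)$, $b_k^*\in\kappa\,\partial\rho(x_k)$ and $a_k^*\in X^*$ with

$$(a_k^*,-z_k^*)\in\partial h(x_k,f(x_k)),\qquad\|a_k^*+b_k^*\|\le\varepsilon_k.$$

These sequences are bounded. Let $(a^*,b^*,z^*)$ be a weak-star cluster point. By (S1),

$$-a^*=b^*\in\kappa\,\partial\rho(\bar x),\qquad(a^*,-z^*)\in\partial h(\bar x,f(\bar x)).$$

The mapping $(x,z)\mapsto f(x)-z$ is s.c.L. at $(\bar x,f(\bar x))$. Theorem 2.1 and (S2) therefore give $w^*\in Z^*$ with $(a^*,-z^*)\in\partial(w^*\circ f)(\bar x)\times\{-w^*\}$. Hence $w^*=z^*$ and $a^*\in\partial(z^*\circ f)(\bar x)$. $\diamondsuit$

## 3 Karush-Kuhn-Tucker Lagrange multipliers

Put $\Gamma=C\cap g^{-1}(D)$. The constraints are *calm* at $\bar x\in\Gamma$ if, for some $a>0$,

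$$d(x,\Gamma)\le a\,d(g(x),D)\qquad\text{for all }x\in C\text{ near }\bar x.\tag{3}$$

This is calmness of $y\mapsto\{x\in C:g(x)+y\in D\}$ at $(0,\bar x)$. Suppose that $g$ is Lipschitz near $\bar x$. Applying (3) at almost nearest points of $C$, we obtain, with a larger $a$,

$$d(x,\Gamma)\le a\,[d(g(x),D)+d(x,C)]\qquad\text{for all }x\text{ near }\bar x.\tag{4}$$

A *preference* is any nonreflexive relation $\prec$ on $Z$. A point $\bar x\in\Gamma$ is a *local solution* of $(P)$ if no $x\in\Gamma$ near $\bar x$ satisfies $f(x)\prec f(\bar x)$.

An *antichain* is a set containing no two points with $z'\prec z$. A *$\sigma$-antichain* is a countable union of antichains.

The points *at least as good as* $z$ form the set

$$\mathcal W(z)=\{w\in Z:\ w\prec v\text{ for every }v\text{ with }z\prec v\}.$$

This set contains $z$, and it contains $\mathcal L(z)$ when $\prec$ is transitive. If $\prec$ is the strict part of a preorder $\preceq$, it contains $\{w:w\preceq z\}$.

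**Definition 3.1.** *A closed set $S$ containing $z$ is a reference set at $z$ if one of the following holds:*

$(H_1)$ $S\subset\mathcal W(z)$;

$(H_2)$ *$S=\operatorname{cl}\mathcal L(z)$, and $z$ has a neighbourhood $U$ such that $U\cap\operatorname{cl}\mathcal L(z')\subset\mathcal L(z)$ for all $z'\in U\cap\mathcal L(z)$.*

The axioms $(D_1)$ and $(D_2)$ of [3] imply that $\operatorname{cl}\mathcal L(z)$ is a reference set of the second kind. Reference sets of the first kind require no regularity of the preference.

**Theorem 3.1.** *Let $\prec$ be a preference on a Banach space $Z$, and let $Z_0\subset Z$ be a separable closed subspace. There is a $\sigma$-antichain $E\subset Z_0$, depending only on $\prec$ and $Z_0$, with the following property.*

*Let $\bar x$ be a local solution of any problem $(P)$ such that $f(X)\subset Z_0$, $f$ and $g$ are s.c.L. at $\bar x$, and the constraints are calm at $\bar x$. Suppose that $\bar z=f(\bar x)\notin E$. Then, for every reference set $S$ at $\bar z$, relation (1) holds with some $y^*$ and some*

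$$z^*\in\partial^>d(\bar z,S)\subset N(S,\bar z).$$

*If $S$ is CEL at $\bar z$, then $z^*\neq0$.*

When $Z$ is separable we take $Z_0=Z$, and one set $E$ serves for all programs. The set $E$ comes from the following lemma, in which no program appears.

**Lemma 3.1.** *There is a $\sigma$-antichain $E\subset Z_0$ with the following property. For every $\bar z\in Z_0\setminus E$ and every reference set $S$ at $\bar z$, there are a neighbourhood $U$ of $\bar z$, numbers $r_k\in\,]0,1/k]$, closed sets $S_k$ and points $z_k\in S_k$ such that:*

*(i) $S_k\cap U\subset\mathcal L(\bar z)$ and $\|z_k-\bar z\|\le r_k/k^2$. Under $(H_1)$ one can take $U=Z$.*

*(ii) Suppose that $w_k\in Z_0\cap B(\bar z,r_k)$ and $z_k^*\in\partial d(w_k,S_k)$ for large $k$. Then each weak-star cluster point of $(z_k^*)$ agrees on $Z_0$ with an element of $\partial d(\bar z,S)$. If also $w_k\notin S_k$ for large $k$, it agrees on $Z_0$ with an element of $\partial^>d(\bar z,S)$.*

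**Proof.** *Construction of $E$.* Let $\pi:B_{Z^*}\to B_{Z_0^*}$ be the restriction map, which is weak-star continuous. The ball $B_{Z_0^*}$ is weak-star compact and metrizable; fix a metric on it.

Let $\mathcal O$ be a countable base of the norm topology of $Z_0$. Let $\mathcal V$ consist of the finite unions, including the empty one, of members of a countable base of $B_{Z_0^*}$. A *type* is a quadruple $\tau=(O',O,V,V')\in\mathcal O^2\times\mathcal V^2$. There are countably many types. A pair $(z,S)$ *has type* $\tau$ if $z\in O'$ and

$$\pi(\partial d(w,S))\subset V\ \ \forall w\in O,\qquad\pi(\partial d(w,S))\subset V'\ \ \forall w\in O\setminus S.\tag{5}$$

For $j=1,2$, let $P_{j,\tau}$ be the set of $z\in Z_0$ having a reference set $S$ of kind $(H_j)$ such that $(z,S)$ has type $\tau$. Put

$$E_{j,\tau}=\{z\in P_{j,\tau}:\ \text{no }z'\in P_{j,\tau}\text{ satisfies }z'\prec z\},\qquad E=\bigcup_{j,\tau}E_{j,\tau}.$$

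Each $E_{j,\tau}$ is an antichain.

*Choice of the types.* Let $\bar z\in Z_0\setminus E$, and let $S$ be a reference set at $\bar z$ of kind $(H_j)$. If $j=1$ put $U=Z$. If $j=2$ let $U$ be as in $(H_2)$. The sets

$$K=\pi(\partial d(\bar z,S)),\qquad K'=\pi(\partial^>d(\bar z,S))$$

are compact. For each $k$ choose $V_k,V_k'\in\mathcal V$ that contain $K$ and $K'$ respectively and lie in their $1/k$-neighbourhoods.

As $r\downarrow0$, the weak-star compact sets

$$\operatorname{cl}^*\bigcup_{w\in B(\bar z,r)}\partial d(w,S)\qquad\text{and}\qquad\operatorname{cl}^*\bigcup_{w\in B(\bar z,r)\setminus S}\partial d(w,S)$$

decrease to $\partial d(\bar z,S)$ and $\partial^>d(\bar z,S)$. For the first family this follows from (S1). For small $r$ they therefore lie in the relatively open sets $\pi^{-1}(V_k)$ and $\pi^{-1}(V_k')$. So (5) holds for $V_k$, $V_k'$ and some $O_k\in\mathcal O$ containing $\bar z$.

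Next choose $r_k\in\,]0,1/k]$ with $B(\bar z,r_k)\subset U$ and $Z_0\cap B(\bar z,r_k)\subset O_k$. Finally choose $O_k'\in\mathcal O$ with $\bar z\in O_k'\subset B(\bar z,r_k/k^2)$. Then $(\bar z,S)$ has type $\tau_k=(O_k',O_k,V_k,V_k')$.

*Choice of the sets.* We have $\bar z\in P_{j,\tau_k}\setminus E_{j,\tau_k}$. Hence there are $z_k\prec\bar z$ and a reference set $S_k$ at $z_k$, of kind $(H_j)$, such that $(z_k,S_k)$ has type $\tau_k$. In particular $\|z_k-\bar z\|\le r_k/k^2$.

If $j=1$, then $S_k\subset\mathcal W(z_k)\subset\mathcal L(\bar z)$, because $z_k\prec\bar z$. If $j=2$, then $S_k=\operatorname{cl}\mathcal L(z_k)$ with $z_k\in U\cap\mathcal L(\bar z)$, so $S_k\cap U\subset\mathcal L(\bar z)$. This proves (i).

In (ii) we have $w_k\in O_k$. Thus $\pi(z_k^*)\in V_k$, and $\pi(z_k^*)\in V_k'$ if $w_k\notin S_k$. The cluster points of $(\pi(z_k^*))$ therefore belong to $K$, respectively to $K'$. $\diamondsuit$

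**Proof of Theorem 3.1.** Let $E$, $U$, $r_k$, $S_k$ and $z_k$ be given by Lemma 3.1. Choose a closed ball $B$ centred at $\bar x$ such that:

- $f$ and $g$ are $\ell$-Lipschitz on $B$;
- $f(B)\subset U$;
- $f(\Gamma\cap B)\cap\mathcal L(\bar z)=\emptyset$.

The set $\Gamma\cap B$ is closed. The function $d(f(\cdot),S_k)$ is nonnegative, and its value at $\bar x$ is at most $r_k/k^2$. Ekeland's principle [10] gives $x_k\in\Gamma\cap B$, with $\|x_k-\bar x\|\le r_k/k$, which minimizes

$$d(f(\cdot),S_k)+k^{-1}\|\cdot-x_k\|$$

on $\Gamma\cap B$.

Put $w_k=f(x_k)$. By Lemma 3.1(i) and the choice of $B$, we have $w_k\notin S_k$. Moreover $w_k\in Z_0\cap B(\bar z,r_k)$ for $k>\ell$.

In view of (4), Lemma 2.2 applies with $\rho=a[d(g(\cdot),D)+d(\cdot,C)]$. It gives a cluster point $z^*$ of some sequence $z_k^*\in\partial d(w_k,S_k)$ such that

$$0\in\partial(z^*\circ f)(\bar x)+\kappa\,\partial\rho(\bar x).$$

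By Lemma 3.1(ii), $z^*$ agrees on $Z_0$ with an element of $\partial^>d(\bar z,S)$. Replacing $z^*$ by this element does not change $z^*\circ f$.

By (S2) and Theorem 2.1,

$$\kappa\,\partial\rho(\bar x)\subset\bigcup_{y^*\in N(D,g(\bar x))}\partial(y^*\circ g)(\bar x)+N(C,\bar x),$$

and (1) follows. The last assertion is Lemma 2.1. $\diamondsuit$

We turn to some particular cases. If $\prec$ is the strict part of a total preorder, each antichain lies in one indifference class. Then $E$ meets only countably many classes. This covers lexicographic preferences and other complete preferences with no utility function. For utilities it reads as follows.

**Corollary 3.1.** *Let $Z$ be separable, and let $u:Z\to\mathbb R\cup\{+\infty\}$ be any function. Define $z'\prec z$ by $u(z')<u(z)$. There is a countable set $T(u)$ with the following property.*

*Let $\bar x$ be a local solution of a problem $(P)$ whose data are s.c.L. and whose constraints are calm at $\bar x$. Let $\bar z=f(\bar x)$, and suppose that $u(\bar z)\notin T(u)$. Then, for every closed set $S$ with $\bar z\in S\subset\{u\le u(\bar z)\}$ which is CEL at $\bar z$, relation (1) holds with $0\neq z^*\in N(S,\bar z)$.*

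**Proof.** The function $u$ is constant on each antichain, so $T(u)=u(E)$ is countable. The set $S$ satisfies $(H_1)$. $\diamondsuit$

**Corollary 3.2.** *Let $u:\mathbb R^n\to\mathbb R$ be any function and let $c\notin T(u)$. If $S\subset\{u\le c\}$ and $A\subset\{u\ge c\}$ are closed, then*

$$N(S,z)\cap-N(A,z)\neq\{0\}\qquad\text{for all }z\in S\cap A.$$

**Proof.** Apply Corollary 3.1 with $f$ the identity, $C=A$ and $Y=\{0\}$. $\diamondsuit$

Thus sublevel and superlevel sets can cross transversally at only countably many levels. Taking one set to be a ball and the other its centre recovers Sierpiński's theorem [20] that a function has only countably many local extreme values.

**Corollary 3.3.** *Let $Z$ be separable, and let $F:X\rightrightarrows Z$ have closed graph. Let $\bar z\in F(\bar x)\setminus E$, and suppose that $F(x)\cap\mathcal L(\bar z)=\emptyset$ for $x$ near $\bar x$. Then every reference set $S$ at $\bar z$ which is CEL there has a normal $z^*\neq0$ at $\bar z$ such that*

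$$(0,-z^*)\in N(\operatorname{Gr}F,(\bar x,\bar z)).$$

**Proof.** Apply Theorem 3.1 to $f(x,z)=z$ and $C=\operatorname{Gr}F$. $\diamondsuit$

## 4 Fritz-John Lagrange multipliers

The same exceptional set works without calmness.

**Theorem 4.1.** *In Theorem 3.1, replace calmness by the assumption that $D$ is CEL at $g(\bar x)$. Let $S$ be a reference set at $\bar z\notin E$ which is CEL at $\bar z$. Then (1) holds with $z^*\in N(S,\bar z)$ and $(z^*,y^*)\neq0$.*

**Proof.** If the constraints are calm, Theorem 3.1 applies. Otherwise we argue as in [16]. There are $v_k\in C$ with $v_k\to\bar x$ and

$$\delta_k:=d(v_k,\Gamma)>k\,d(g(v_k),D).$$

Apply Ekeland's principle on the intersection of $C$ with a small closed ball centred at $\bar x$. For large $k$ it gives $x_k\in C$, with $\|x_k-v_k\|\le\delta_k/2$, which is a local minimizer on $C$ of

$$d(g(\cdot),D)+2k^{-1}\|\cdot-x_k\|.$$

Then $x_k\to\bar x$. Since $x_k\notin\Gamma$, we have $g(x_k)\notin D$.

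Use Lemma 2.2 with the mapping $g$, the constraint set $C$, the sets $S_k=D$ and $\rho=d(\cdot,C)$. It gives $y^*\in\partial^>d(g(\bar x),D)$ with

$$0\in\partial(y^*\circ g)(\bar x)+N(C,\bar x).$$

By Lemma 2.1, $y^*\neq0$. Take $z^*=0$. $\diamondsuit$

## 5 Lagrange multipliers for Pareto optima

With finitely many utilities, it is enough that one level be nonexceptional. This yields statements about all but countably many points of a Pareto front.

**Theorem 5.1.** *Let $X$ be separable, and let $u_1,\dots,u_m:X\to\mathbb R\cup\{+\infty\}$ be arbitrary functions. There is a countable set $T$, depending only on these functions, with the following property.*

*Let $\bar x$ be a local Pareto minimizer of $(u_1,\dots,u_m)$ on a closed set $C$, with $(u_1(\bar x),\dots,u_m(\bar x))\notin T$. For each $i$, let $S_i\subset\{u_i\le u_i(\bar x)\}$ be a closed set that contains $\bar x$ and is CEL there. Then there are $x_i^*\in N(S_i,\bar x)$, not all zero, such that*

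$$0\in x_1^*+\dots+x_m^*+N(C,\bar x).$$

**Proof.** Take $T=T(u_1)\times\dots\times T(u_m)$. After renumbering, $u_1(\bar x)\notin T(u_1)$. Pareto minimality makes $\bar x$ a local solution of $(P)$ for the preference of $u_1$, with

$$f(x)=x,\qquad g(x)=(x,\dots,x),\qquad D=S_2\times\dots\times S_m.$$

The set $D$ is CEL at $g(\bar x)$. The distance to $D$ is the sum of the distances to its factors, so (S2) gives $N(D,g(\bar x))\subset\prod_{i\ge2}N(S_i,\bar x)$. Apply Theorem 4.1 with $S=S_1$. $\diamondsuit$

Consider now an economy with a separable Banach commodity space $Z$.

- Consumer $i\in\{1,\dots,m\}$ has a consumption set $X_i\subset Z$ and an arbitrary utility $u_i:X_i\to\mathbb R$, to be maximized.
- Firm $j\in\{1,\dots,n\}$, where $n\ge1$, has a closed production set $Y_j\subset Z$.
- An allocation $(x_i,y_j)\in\prod X_i\times\prod Y_j$ is feasible if $\sum x_i-\sum y_j=\omega$, where $\omega$ is the total endowment.

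A feasible allocation is *Pareto optimal* if no feasible allocation raises one utility without lowering another.

**Theorem 5.2.** *There is a countable set $T\subset\mathbb R^m$, depending only on the consumers, such that the following holds for all production sets and endowments.*

*Let $(\bar x_i,\bar y_j)$ be Pareto optimal, with $(u_1(\bar x_1),\dots,u_m(\bar x_m))\notin T$. Let $P_i$ be closed sets with*

$$\bar x_i\in P_i\subset\{x\in X_i:u_i(x)\ge u_i(\bar x_i)\}.$$

*Suppose that one of the sets $P_i$, $Y_j$ is CEL at its point of the allocation. Then there is a price $p\in Z^*\setminus\{0\}$ with*

$$-p\in N(P_i,\bar x_i)\quad\forall i,\qquad p\in N(Y_j,\bar y_j)\quad\forall j.$$

**Proof.** Extend $-u_i$ by $+\infty$ outside $X_i$. Let $E_i$ be the set given by Lemma 3.1 for the resulting preference, and put $T=\prod_iu_i(E_i\cap X_i)$. This set is countable. After renumbering, $\bar x_1\notin E_1$.

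List the sets $P_1,\dots,P_m,-Y_1,\dots,-Y_n$ as $A_1,\dots,A_l$. Let $\bar a_1,\dots,\bar a_l$ be the corresponding points, so that $\sum\bar a_i=\omega$. Let $A_\nu$ be CEL at $\bar a_\nu$.

Apply Lemma 3.1 to the reference set $A_1$, which satisfies $(H_1)$. We obtain $r_k$, $S_k$ and $z_k$. Put $A_1^k=S_k$, and $A_i^k=A_i$ for $i>1$. Consumer 1 strictly prefers every point of $S_k$ to $\bar x_1$. Pareto optimality therefore gives

$$\omega\notin A_1^k+\dots+A_l^k.\tag{6}$$

On $\prod_{i\ne\nu}A_i^k$ consider the function

$$\psi_k(a)=d\Big(\omega-\sum_{i\neq\nu}a_i,\ A_\nu^k\Big).$$

Take the point with coordinates $\bar a_i$, with $\bar a_1$ replaced by $z_k$ if $\nu\ne1$. The value of $\psi_k$ there is at most $r_k/k^2$. Ekeland's principle gives a point $a^k$, within $r_k/k$ of this one, which minimizes $\psi_k+k^{-1}\|\cdot-a^k\|$ on the product.

Put $a_\nu^k=\omega-\sum_{i\ne\nu}a_i^k$. By (6), $a_\nu^k\notin A_\nu^k$. For $k\ge2$ and all $i$,

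$$\|a_i^k-\bar a_i\|\le r_k/k+r_k/k^2<r_k.$$

Penalize the constraint by $2\sum_{i\ne\nu}d(a_i,A_i^k)$, and use (S2) and Theorem 2.1. We obtain $q_k\in\partial d(a_\nu^k,A_\nu^k)$ with

$$q_k\in2\,\partial d(a_i^k,A_i^k)+k^{-1}B_{Z^*}\qquad(i\neq\nu).$$

Let $q$ be a weak-star cluster point of $(q_k)$. Use Lemma 3.1(ii) for the index 1, and (S1) or the definition of $\partial^>$ for the other indices. This gives

$$q\in\partial^>d(\bar a_\nu,A_\nu),\qquad q\in2\,\partial d(\bar a_i,A_i)\quad(i\ne\nu).$$

Thus $q\in N(A_i,\bar a_i)$ for all $i$, and $q\neq0$ by Lemma 2.1. Take $p=-q$. $\diamondsuit$

In particular, let $Z$ be finite dimensional and let the weakly preferred sets be closed. Then all but countably many points of the Pareto utility frontier are supported by marginal prices. No nonsatiation, free disposal or desirability is assumed.

## 6 The exceptional set

A $\sigma$-antichain meets each chain in a countable set. It is also small in a topological sense under the usual axioms.

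**Proposition 6.1.** *Let $E$ be a $\sigma$-antichain, and suppose that $z\in\operatorname{cl}\mathcal L(z)$ for every $z$.*

*(a) If $\prec$ has open graph, then $E$ is meagre.*

*(b) If $z'\prec z$ always implies $\operatorname{cl}\mathcal L(z')\subset\mathcal L(z)$, then $z\in\operatorname{cl}(\mathcal L(z)\setminus E)$ for every $z$.*

**Proof.** (a) The closure of an antichain is then an antichain. It has empty interior, since every point has better points nearby.

(b) The preference is transitive. Write $E=\bigcup_{n\ge1}E_n$ with each $E_n$ an antichain. Let $z_0=z$, and let $O_0$ be an open ball containing $z$. Inductively, choose $z_n$ in the nonempty set $\mathcal L(z_{n-1})\cap O_{n-1}$, taking it in $E_n$ if this is possible. Then choose an open ball $O_n\ni z_n$ of radius at most $1/n$, with $\operatorname{cl}O_n\subset O_{n-1}$.

The sequence converges to a point $z_\infty\in\bigcap_nO_n$. For all $n\ge0$ we have $z_\infty\in\operatorname{cl}\mathcal L(z_{n+1})\subset\mathcal L(z_n)$. If $z_\infty$ belonged to $E_n$, then $z_n$ would have been chosen in $E_n$. This contradicts $z_\infty\prec z_n$. Hence $z_\infty\in(\mathcal L(z)\cap O_0)\setminus E$. $\diamondsuit$

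The first example shows that "countable" cannot be improved. It also shows that Theorem 3.1 applies at many points where the earlier qualification conditions fail.

**Example 6.1.** Let $(c_n)$ be any real sequence, and put $a_n=2^{-n}$ and $b_n=2^{-n-2}$. On $\mathbb R^2$ define

$$u(s,t)=t+\sum_n\max\{0,\ b_n-|s-a_n|-|t-c_n+b_n|\}.$$

The summands are supported in disjoint rhombi $R_n$, so $u$ is Lipschitz. On the upper half of $R_n$ we have $u=c_n-|s-a_n|$. At every point, $u$ decreases in one of the directions $(0,-1)$, $(1,-1)$, $(-1,-1)$. So the preference is regular in the sense of [3].

*Every level $c_n$ is exceptional.* Near $\bar z=(a_n,c_n)$,

$$u=\max\{t,\ c_n-|s-a_n|\}.$$

Both $\operatorname{cl}\mathcal L(\bar z)$ and $\{u\le c_n\}$ coincide near $\bar z$ with the half-plane $t\le c_n$. The mapping $f(x)=(a_n,c_n+x)$ has a local solution at $x=0$, and all its multipliers are horizontal. So (2) fails, although the closed level set is locally a half-plane.

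*Zhu's assumption can fail at almost every level.* Take $(c_n)$ dense. Since $\sum b_n<\infty$, almost every $c$ lies in only finitely many of the intervals $[c_n-2b_n,c_n]$. For such $c$, the set $\mathcal L(0,c)$ coincides near $(0,c)$ with $\{t<c\}$. Its closure has normal cone $\mathbb R_+(0,1)$. But upper halves of the rhombi accumulate at $(0,c)$, so $\tilde N$ contains $(\pm1,0)$.

*Asymptotic closedness can fail at the same time.* Compare two points $(s,t,v)$ of $\mathbb R^3$ by $u(s,t)$ when they have the same value of $v-s^2-t^2$, and leave them incomparable otherwise. Zhu's assumption still fails above the points $(0,c)$ just found. Asymptotic closedness now fails everywhere, because a paraboloid shares no two-dimensional piece with a nonzero translate of itself. Theorem 3.1 gives (2) on each paraboloid outside countably many levels of $u$.

**Example 6.2** (antichains are needed). On $\mathbb R^3$ let $u_\pm(z)=\pm z_1+|z_2|-|z_3|$. Write $z'\prec z$ when both functions are smaller at $z'$. On the plane $z_3=0$, every point $\bar z=(c,0,0)$ is optimal, and all multipliers are vertical. On the other hand,

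$$\operatorname{cl}\mathcal L(\bar z)=\{z:|z_1-c|+|z_2|\le|z_3|\},$$

and its normals at $\bar z$ satisfy $\max\{|z_1^*|,|z_2^*|\}=|z_3^*|$. So (2) fails along a line of mutually incomparable points. For an incomplete preference, $E$ may thus contain all optimal values of one program.

**Example 6.3** (compactness is needed). On $Z=L^2[0,1]$ let

$$u(z)=\min\{t\in[0,1]:z=0\text{ a.e. on }[t,1]\}.$$

For $0<c<1$ put $Z_c=\{u\le c\}$ and $\bar z=\mathbf 1_{[0,c]}$. The closed subspace $Z_c$ equals $\operatorname{cl}\mathcal L(\bar z)$ and is a reference set of both kinds. The point $\bar z$ minimizes $u$ on $\bar z+Z_c^\perp$. A multiplier normal to $Z_c$ lies in $Z_c\cap Z_c^\perp=\{0\}$. So without the CEL assumption, nontriviality can fail at every level in $]0,1[$.

**Example 6.4** (a form of transitivity is needed). On $\mathbb R^2$ let $\mathcal L(z)=z+\{(s,t):|s|<|t|\}$. This preference has open graph and is locally nonsatiated. The example of the introduction can be translated to any point, so (2) fails everywhere. By Proposition 6.1(a), the plane is not a $\sigma$-antichain.

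**Example 6.5** (separability is needed for a single set $E$). Let $Z$ be nonseparable. There are $\delta>0$ and points $z_\alpha$, $\alpha<\omega_1$, at mutual distances greater than $3\delta$. Choose distinct numbers $c_\alpha\in\,]0,1[$ and put

$$u(z)=\sup_\alpha\ c_\alpha\max\{0,\ 1-\|z-z_\alpha\|/\delta\}.$$

The set $\{u\le c_\alpha\}$ is a neighbourhood of $z_\alpha$, so it is CEL there and has no nonzero normal. Yet $z_\alpha$ is optimal on $C=\{z_\alpha\}$. Hence uncountably many levels of this Lipschitz utility are exceptional.

## References

[1] T. Q. Bao and B. S. Mordukhovich, Set-valued optimization in welfare economics, Adv. Math. Econ. **13** (2010), 113-153.

[2] S. Bellaassali and A. Jourani, Necessary optimality conditions in multiobjective dynamic optimization, SIAM J. Control Optim. **42** (2004), 2043-2061.

[3] S. Bellaassali and A. Jourani, Lagrange multipliers for multiobjective programs with a general preference, Set-Valued Anal. **16** (2008), 229-243.

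[4] J. M. Borwein and H. M. Strojwas, Tangential approximations, Nonlinear Anal. **9** (1985), 1347-1366.

[5] B. Cornet, The second welfare theorem in nonconvex economies, EUI Working Paper 265, Florence, 1987.

[6] N. D. Cuong, A. Y. Kruger and N. H. Thao, Extremality of families of sets and set-valued optimization, arXiv:2407.20473.

[7] N. D. Cuong, A. Y. Kruger and N. H. Thao, Sequential extremal principle: refinements and applications, arXiv:2609.11232.

[8] A. Daniilidis and C. H. J. Pang, Continuity of set-valued maps revisited in the light of tame geometry, arXiv:0905.0373.

[9] G. Debreu, Continuity properties of Paretian utility, Internat. Econom. Rev. **5** (1964), 285-293.

[10] I. Ekeland, On the variational principle, J. Math. Anal. Appl. **47** (1974), 324-353.

[11] A. D. Ioffe, Approximate subdifferentials and applications 2, Mathematika **33** (1986), 111-128.

[12] A. D. Ioffe, Approximate subdifferentials and applications 3: the metric theory, Mathematika **36** (1989), 1-38.

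[13] A. D. Ioffe and J. V. Outrata, On metric and calmness qualification conditions in subdifferential calculus, Set-Valued Anal. **16** (2008), 199-227.

[14] A. Jofré, A second-welfare theorem in nonconvex economies, CMS Conf. Proc. **27** (2000), 175-184.

[15] A. Jourani and L. Thibault, The approximate subdifferential of composite functions, Bull. Austral. Math. Soc. **47** (1993), 443-455.

[16] A. Jourani and L. Thibault, Metric regularity for strongly compactly Lipschitzian mappings, Nonlinear Anal. **24** (1995), 229-240.

[17] R. L. Moore, Concerning triods in the plane and the junction points of plane continua, Proc. Nat. Acad. Sci. USA **14** (1928), 85-88.

[18] B. S. Mordukhovich, Variational Analysis and Generalized Differentiation I, II, Springer, Berlin, 2006.

[19] B. S. Mordukhovich, J. S. Treiman and Q. J. Zhu, An extended extremal principle with applications to multiobjective optimization, SIAM J. Optim. **14** (2003), 359-379.

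[20] W. Sierpiński, Démonstration de la dénombrabilité des valeurs extrémales d'une fonction, C. R. Soc. Sci. Varsovie **5** (1912), 232-237.

[21] L. Thibault, Subdifferentials of compactly Lipschitzian vector-valued functions, Ann. Mat. Pura Appl. **125** (1980), 157-192.

[22] W. H. Young, On the distinction of right and left at points of discontinuity, Quart. J. Pure Appl. Math. **39** (1908), 67-83.

[23] Q. J. Zhu, Hamiltonian necessary conditions for a multiobjective optimal control problem with endpoint constraints, SIAM J. Control Optim. **39** (2000), 97-112.
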